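\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sp}{\mathrm{Sp}}
\DeclareMathOperator*{\colim}{colim}
\DeclareMathOperator{\cofib}{cofib}
\DeclareMathOperator{\map}{map}
\DeclareMathOperator{\Int}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Infinitely Many Closed Manifolds with One Nerve:\\ Good Atlases and Pontryagin Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
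\maketitle

\begin{abstract}
An autoencoder atlas consists of a cover of the data manifold and of learned transition maps, and its characteristic classes are computed under the hypothesis that the cover is good. On a closed manifold, the nerve of a good cover already determines every Stiefel--Whitney class. We ask whether it also determines the rational Pontryagin classes, and show that it does not. For odd $m\ge 29$ and for $b\ge 12(m+2)$ divisible by four, a single triangulation of $S^b\times S^m$ is the nerve of a good cover of \emph{every} closed manifold homotopy equivalent to $S^b\times S^m$. All non-empty intersections in these covers are Euclidean spaces. In particular, infinitely many pairwise non-homeomorphic closed smooth manifolds carry good atlases with the same nerve. One of them is parallelisable, and each of the others has a non-zero rational Pontryagin class.
\end{abstract}

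\section{Introduction}

An autoencoder atlas stores information at two levels. The first is combinatorial: the nerve of the cover records which chart domains meet. The second is learned: the encoders and decoders give transition maps, whose Jacobians define the tangent bundle. Paluzo-Hidalgo and Ike~\cite{PI} read the first Stiefel--Whitney class from the second level, assuming that the cover is good, and propose to extract higher classes in the same way.

The good-cover hypothesis is itself very informative. For a closed manifold, which is the standing assumption of their theory, it makes all Stiefel--Whitney classes computable from the nerve before any network is trained (Proposition~\ref{prop:wu}). It is therefore natural to ask how much the transition maps add. A cover is a topological object, so it cannot tell two smoothings of one manifold apart. The meaningful test is given by the rational Pontryagin classes, which are topological invariants by Novikov's theorem~\cite{Novikov}.

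\begin{quote}
\emph{If two closed manifolds carry good atlases with the same nerve, must they have the same rational Pontryagin classes? Does a nerve at least determine the manifold up to finitely many possibilities?}
\end{quote}

We answer both questions in the negative.

\subsection*{From homotopy types to nerves}

Pontryagin classes are not homotopy invariants, but this does not settle the matter. The nerve of a good cover prescribes the homotopy type of every set obtained from the charts by unions and intersections, and such local information can be rigid. For instance, if the nerve is a sufficiently fine triangulation of a closed manifold $M$ of dimension at least five, the approximation theorem of Chapman and Ferry~\cite{CF} forces the covered manifold to be homeomorphic to $M$.

We use a triangulation in which a sphere $S^m$ appears as coarsely as possible, as the boundary of a missing simplex. We cut out a neighbourhood $D^b\times S^m$ of this sphere and insert a different manifold, divided into $m+2$ pieces that meet in the original pattern. One of the deepest intersections has non-zero signature, which changes a Pontryagin class and also prevents the cover from being good. The main work is to enlarge the pieces until every proper intersection is contractible, without ever creating a point common to all of them.

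\subsection*{Contributions}

\begin{enumerate}
\item \textbf{One nerve for a whole homotopy type} (Section~\ref{sec:main}). For odd $m\ge29$ and $b\ge 12(m+2)$ divisible by four, every closed manifold homotopy equivalent to $S^b\times S^m$ has a good cover whose nerve is one fixed triangulation of $S^b\times S^m$ (Theorem~\ref{thm:main}). The smallest dimension obtained is $401$.

\item \textbf{Pontryagin classes need the transition maps} (Section~\ref{sec:main}). Infinitely many closed smooth manifolds, distinguished by a rational Pontryagin class, have exact autoencoder atlases over good covers with that nerve. Hence a bound on the number of charts in a good atlas does not bound the number of homeomorphism types (Corollary~\ref{cor:atlas}).

\item \textbf{An enlargement theorem} (Sections~\ref{sec:blocks} and~\ref{sec:enlarge}). We turn suitable partitions with highly connected intersections into good covers with the same nerve, by adding polyhedra of about half the ambient dimension (Theorem~\ref{thm:enlarge}).
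\end{enumerate}

\subsection*{Related work}

\emph{Good covers and their size.}
Karoubi and Weibel~\cite{KW} call the least size of a good cover of a space its strict covering type, and obtain the covering type by minimising over a homotopy class. Lower bounds appear in~\cite{KW,GMP}, and these invariants are related to chart counts in~\cite{PI}. Barmak~\cite{Barmak} shows that the nerve of a good cover by subcomplexes retains the simple homotopy type. Tancer and Tonkonog~\cite{TT} study which complexes are nerves of good covers in $\R^d$. Manifolds with boundary share nerves easily, as the annulus and the M\"obius band do. We know of no earlier example of two non-homeomorphic \emph{closed} manifolds with good covers having the same nerve.

\emph{Finiteness and rigidity.}
Weinstein~\cite{Weinstein} counted nerves to bound the number of homotopy types in a class of Riemannian manifolds. The stronger finiteness theorems of Cheeger~\cite{Cheeger} and of Grove, Petersen and Wu~\cite{GPW} use, in addition, control of the transition maps or contractibility at all small scales. Our result shows that some such addition is necessary. The closest flexibility result is due to Dranishnikov, Ferry and Weinberger~\cite{DFW}, who find non-homeomorphic manifolds that are arbitrarily Gromov--Hausdorff close and have a common contractibility function. Their examples differ by torsion invariants and have the same rational Pontryagin classes.

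\emph{Methods.}
Our partitions are manifold ads in the sense of Wall~\cite{Wall}, or mock bundles~\cite{BRS}, and making them highly connected is standard surgery. The labelled spectra of Section~\ref{sec:enlarge} are analogues of the chain complexes over a simplicial complex of Ranicki and Weiss~\cite{RW}. Appendix~\ref{app:embed} adapts Stallings's idea of embedding a complex up to homotopy~\cite{StallingsEmb}. The new ingredient is the two-step cancellation of Proposition~\ref{prop:cancel}.

\subsection*{Organisation}

Section~\ref{sec:background} collects the results we quote. Section~\ref{sec:blocks} constructs the partitions, Section~\ref{sec:enlarge} enlarges them, and Section~\ref{sec:main} proves the main theorem. Appendix~\ref{app:embed} contains the general position argument.

\section{Background}\label{sec:background}

We use standard PL topology~\cite{RS,Zeeman}. For a family of sets $\{X_i\}$ and a non-empty set of indices $\sigma$, write
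\[
X_\sigma=\bigcap_{i\in\sigma}X_i,\qquad X_{>\sigma}=\bigcup_{\sigma'\supsetneq\sigma}X_{\sigma'}.
\]
By the \emph{gluing lemma} we mean the homotopy invariance of pushouts along inclusions of subcomplexes. It implies that a map between complexes with finite covers by subcomplexes is a homotopy equivalence if it restricts to one on every intersection.

\subsection{Good covers and good atlases}

\begin{definition}[Good and Euclidean covers]
A finite cover $\{U_i\}$ by open sets, or by subpolyhedra, is \emph{good} if each $U_\sigma$ is empty or contractible. Its \emph{nerve} is the simplicial complex $\{\sigma: U_\sigma\ne\emptyset\}$. A finite open cover of a $d$-manifold is \emph{Euclidean} if each non-empty $U_\sigma$ is homeomorphic to $\R^d$.
\end{definition}

The definition in~\cite{PI} also allows disconnected intersections, so our examples are good in that sense too. A Euclidean cover of a smooth manifold $M$ of dimension $d\ge5$ always underlies a smooth autoencoder atlas $\mathcal A$. Indeed $\R^d$ has a unique smooth structure~\cite{StallingsR}, so we may take a diffeomorphism $E_i\colon U_i\to\R^d$ as encoder and $D_i=E_i^{-1}$ as decoder. The Jacobians of the maps $E_j\circ D_i$ define a bundle $\mathcal T_{\mathcal A}\cong TM$ \cite[Proposition~3.14]{PI}.

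\begin{proposition}[Stiefel--Whitney classes from the nerve]\label{prop:wu}
Let $K$ be the nerve of a good cover of a closed smooth manifold $M$. The classes $w_i(TM)\in H^i(M;\Z/2)\cong H^i(K;\Z/2)$ depend only on $K$.
\end{proposition}

\begin{proof}
The nerve theorem gives $M\simeq K$. Wu's formula \cite[\S11]{MS} expresses $w_i(TM)$ through cup products and Steenrod squares.
\end{proof}

\subsection{Manifolds homotopy equivalent to a product of spheres}

Let $b\ge8$ be divisible by four and let $m\ge3$ be odd. For a closed topological manifold $M\simeq S^b\times S^m$, put
\[
\ell(M)=\tfrac18\,\bigl|\langle L_{b/4}(M),z\rangle\bigr|,
\]
where $L_{b/4}$ is the Hirzebruch class and $z$ generates $H_b(M)\cong\Z$. The lower Pontryagin classes lie in zero groups, so $L_{b/4}(M)$ is a fixed non-zero rational multiple of $p_{b/4}(M)$.

\begin{theorem}[Classification; {\cite[Example~20.4]{Ranicki}, \cite[(4) and Theorem~1.5]{Crowley}}]\label{thm:class}
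The invariant $\ell$ is a bijection from the homeomorphism types of closed manifolds homotopy equivalent to $S^b\times S^m$ to the non-negative integers. The manifold $M$ is smoothable if $\ell(M)$ is divisible by the order of the finite group $bP_b$.
\end{theorem}

The references state this for the structure set, which is $\pi_b(G/\mathrm{Top})\times\pi_m(G/\mathrm{Top})=\Z$. The integer is one eighth of the signature of the transverse preimage of $S^b\times\mathrm{pt}$, and reflecting both factors changes its sign.

\subsection{Diagrams of spectra}

For a finite poset $\mathcal C$, let $\Sp(\mathcal C)$ be the stable $\infty$-category of contravariant functors from $\mathcal C$ to finite spectra. Limits and colimits are homotopy limits and colimits, and $\map$ denotes the mapping spectrum. For $p\in\mathcal C$, let $\bS_p(q)$ be the sphere spectrum if $q\le p$ and zero otherwise, so that $\map(\bS_p,X)=X(p)$. We call $\Sigma^k\bS_p$ a \emph{cell} of dimension $k$ and \emph{label} $p$. A \emph{cell structure} on $X$ is a finite filtration whose quotients are cells. We use three standard facts.

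\begin{enumerate}[label=(F\arabic*)]
\item The \emph{layer} of $X$ at $p$ is $X[p]=\cofib\bigl(\colim_{q>p}X(q)\to X(p)\bigr)$. Cell structures on the layers give one on $X$. Conversely, the cells of $X$ labelled $p$ give one on $X[p]$.
\item Left Kan extension along a monotone map $f$ is exact, sends $\bS_p$ to $\bS_{f(p)}$, and does not change the colimit of a diagram.
\item The colimit of a contravariant diagram $F$ on the non-empty subsets $\tau$ of a finite set has a filtration with quotients $\Sigma^{|\tau|-1}F(\tau)$. The limit of a covariant one has a filtration with quotients $\Sigma^{1-|\tau|}F(\tau)$.
\end{enumerate}

\section{Highly connected partitions}\label{sec:blocks}

Fix $b\ge 8$ divisible by four. For $m\ge2$ put
\[
n=m+2,\qquad d=b+m.
\]
Let $I$ be a set of $n$ indices and let $\cP$ be the poset of its non-empty proper subsets. Identify $S^m$ with $\partial\Delta^{m+1}$ and let $B_i$, $i\in I$, be its facets.

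\begin{definition}[Block]
An \emph{$m$-block} is a compact PL $d$-manifold $W$ with $\partial W=S^{b-1}\times S^m$, covered by subpolyhedra $V_i$, $i\in I$, such that $V_I=\emptyset$ and, for all $\sigma\in\cP$:
\begin{enumerate}
\item $V_\sigma\cap\partial W=S^{b-1}\times B_\sigma$;
\item $V_\sigma$ is a simply connected PL manifold of dimension $d+1-|\sigma|$ with boundary $(S^{b-1}\times B_\sigma)\cup V_{>\sigma}$.
\end{enumerate}
The block has \emph{defect at most $c$} if $\widetilde H_j(V_\sigma)=0$ whenever $j<(d-|\sigma|)/2-c$. A \emph{core} is one of the $b$-manifolds $V_\sigma$ with $|\sigma|=n-1$. The \emph{closure} of the block is $\widehat W=W\cup(S^{b-1}\times D^{m+1})$.
\end{definition}

We fix a point $*\in S^{b-1}$ and regard $B_\sigma$ as the subspace $*\times B_\sigma$ of $V_\sigma$, and $S^m$ as a subspace of $W$. For $t\ge0$, let $Y_t$ be the boundary connected sum of $t$ copies of the $b$-dimensional $E_8$-plumbing, with $Y_0=D^b$. It is parallelisable and $(b/2-1)$-connected, has signature $8t$, and its boundary is a PL sphere.

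\begin{lemma}[Surgery on the pieces]\label{lem:surgery}
For even $m$ there is an $m$-block of defect at most $0$, with core $Y_t$, whose closure is a connected sum of copies of $S^k\times S^k$, where $2k=d$.
\end{lemma}

\begin{proof}
We construct $V_\sigma$ by downward induction on $|\sigma|$, together with a stably framed cobordism $X_\sigma$ from $Y_t\times B_\sigma$ to $V_\sigma$. This cobordism is a product over $S^{b-1}\times B_\sigma$ and has the $X_{\sigma'}$, $\sigma'\supsetneq\sigma$, as faces. Unions of faces such as those below are PL manifolds \cite[Chapter~II]{BRS}.

For $|\sigma|=n-1$ take $V_\sigma=Y_t$ and the product cobordism. For smaller $\sigma$, the union $(Y_t\times B_\sigma)\cup X_{>\sigma}$ is a stably framed manifold of dimension $q=d+1-|\sigma|$ with boundary $(S^{b-1}\times B_\sigma)\cup V_{>\sigma}$. Framed surgery below the middle dimension in its interior \cite[\S1]{Wall} makes it $(\lfloor q/2\rfloor-1)$-connected. Let $V_\sigma$ be the result and $X_\sigma$ the trace. Since $\lfloor q/2\rfloor\ge(d-|\sigma|)/2$, the block $W=\bigcup_i V_i$ has defect at most $0$.

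The same union for $\sigma=\emptyset$, with $B_\emptyset=\Delta^{m+1}$, is a stably framed manifold bounded by $\widehat W$. The Mayer--Vietoris spectral sequence of $(W,S^m)$ has $E^1_{p,j}=\bigoplus_{|\sigma|=p+1}\widetilde H_j(V_\sigma)$. This vanishes unless $p+j\ge p+\lfloor(2k-p)/2\rfloor\ge k$. Also, $W$ is simply connected by van Kampen's theorem. Since $\widehat W$ is obtained from $W$ by attaching a disc along $S^m$ and then a top cell, it is $(k-1)$-connected.

A stably framed PL manifold is smoothable, and a framed boundary has zero signature and zero Kervaire invariant. The classification of $(k-1)$-connected $2k$-manifolds~\cite{Wall62} now shows that $\widehat W$ is PL homeomorphic to a connected sum, possibly empty, of copies of $S^k\times S^k$.
\end{proof}

\begin{lemma}[Suspension]\label{lem:susp}
Let $W$ be an $m$-block of defect at most $c\ge0$. Let $C$ and $C'$ be compact simply connected PL manifolds with boundary $\widehat W$ and no reduced homology below degree $d/2$. Then
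\[
W^+=C\cup_{W\times0}(W\times[0,1])\cup_{W\times1}C'
\]
is an $(m+1)$-block of defect at most $c+\frac12$ with closure $C\cup_{\widehat W}C'$. Every core of $W$ is a core of $W^+$.
\end{lemma}

\begin{proof}
Number the old indices $1,\dots,n$ and add an index $0$. Put
\[
V_0^+=C,\qquad V_1^+=(V_1\times[0,1])\cup C',\qquad V_i^+=V_i\times[0,1]\quad(i\ge2).
\]
For a non-empty set $\sigma$ of old indices, $V^+_{\sigma\cup\{0\}}=V_\sigma\times0$. If moreover $1\notin\sigma$, then
\[
V^+_\sigma=V_\sigma\times[0,1],\qquad
V^+_{\sigma\cup\{1\}}=(V_\sigma\times1)\cup(V_{\sigma\cup\{1\}}\times[0,1]).
\]
These are manifolds with the required dimensions and boundaries, and each is homotopy equivalent to $V_\sigma$. Also $V_1^+\simeq C'$, and the total intersection is empty. As $d$ has increased by one, the defect increases by at most $\frac12$.

The boundary of $W^+$ is $S^{b-1}$ times the sphere $D^{m+1}\cup(S^m\times[0,1])\cup D^{m+1}$. The same formulas divide this sphere into a complex of PL balls with the face poset of $\partial\Delta^{m+2}$. Such a complex is PL isomorphic to $\partial\Delta^{m+2}$. The claims about the closure and the cores follow from the formulas.
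\end{proof}

\begin{proposition}[The blocks $W_t$]\label{prop:block}
For odd $m\ge5$ and $t\ge0$ there is an $m$-block $W_t$ of defect at most $\frac32$, with core $Y_t$ and a distinguished index $0\in I$, such that $H_*(W_t,S^m)=0$ and $\bigcup_{i\ne0}V_i$ is contractible.
\end{proposition}

\begin{proof}
Start with the $(m-3)$-block of Lemma~\ref{lem:surgery}. Its closure divides $S^{2k+1}$ into two boundary connected sums of copies of $S^k\times D^{k+1}$. Apply Lemma~\ref{lem:susp} with these as $C$ and $C'$. The new closure is a sphere, so we may apply the lemma twice more with $C$ and $C'$ balls.

After the last step, $\bigcup_{i\ne0}V_i$ deformation retracts to the ball $C'$. The closure is again a sphere, and removing its top cell shows that $W_t\cup_{S^m}D^{m+1}$ is acyclic. Hence $H_*(W_t,S^m)=0$.
\end{proof}

\section{Enlarging a partition to a good cover}\label{sec:enlarge}

From now on $m$ is odd and
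\begin{equation}\label{eq:range}
n=m+2\ge31,\qquad b\ge12n.
\end{equation}
Fix $W=W_t$ and put $J=I\setminus\{0\}$. We seek sets $A_i\supset V_i$ with $A_\sigma$ contractible for $\sigma\in\cP$ and $A_I=\emptyset$. We solve the problem first for spectra, then for abstract complexes, and finally inside $W$.

\subsection{Cells with two labels}

After the enlargement, each point will have two labels: the set $\tau$ of indices with $x\in V_i$, and the set $\rho$ of indices with $x\in A_i$. Accordingly, let
\[
\cP_2=\{(\tau,\rho):\ \emptyset\ne\tau\subset\rho\subsetneq I\},
\]
ordered componentwise. The monotone maps $(\tau,\rho)\mapsto\tau$, $(\tau,\rho)\mapsto\rho$ and $\sigma\mapsto(\sigma,\sigma)$ induce left Kan extensions
\[
v,u\colon\Sp(\cP_2)\to\Sp(\cP),\qquad \delta\colon\Sp(\cP)\to\Sp(\cP_2).
\]
Thus $v$ records the old cover and $u$ the new one. Checking on cells gives $(vX)(\sigma)=X(\sigma,\sigma)$ and $(\delta F)(\tau,\rho)=F(\rho)$. In particular $\delta$ is left adjoint to $v$, and $v\delta\simeq u\delta\simeq\mathrm{id}$. The right adjoint of $v$ is $(v^*F)(\tau,\rho)=F(\tau)$. By convention, diagrams take the value zero at labels involving $I$, and cells with such labels are zero.

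\begin{definition}[Excess]
The \emph{excess} of a $k$-cell is $k-(d-|\sigma|)/2$ if its label is $\sigma\in\cP$, and $k-(d-|\tau|-|\rho|)/2$ if its label is $(\tau,\rho)\in\cP_2$.
\end{definition}

Neither $u$ nor $\delta v$ increases excess. The failure of $\{V_i\}$ to be good is measured by
\[
Q\in\Sp(\cP),\qquad Q(\sigma)=\Sigma^\infty(V_\sigma/B_\sigma).
\]

\begin{lemma}[Properties of $Q$]\label{lem:Q}
\leavevmode
\begin{enumerate}
\item $\pi_jQ(\sigma)=0$ for $j<(d-|\sigma|)/2-\frac32$.
\item $\colim_{\cP}Q=0$, $\colim_{\emptyset\ne\tau\subset J}Q(\tau)=0$, and $Q[\{0\}]=0$.
\item $Q$ has a cell structure whose cells have excess at most $\frac52$, dimension at least $b/2-2$, and label different from $\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is the bound on the defect. The two colimits in (2) are the suspension spectra of $W/S^m$ and of $\bigcup_{i\in J}V_i\big/\bigcup_{i\in J}B_i$. They vanish by Proposition~\ref{prop:block}, and $Q[\{0\}]$ is the cofibre of the map from the second to the first.

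For (3), the layer $Q[\sigma]$ is the suspension spectrum of $V_\sigma/(V_{>\sigma}\cup B_\sigma)$. By (1) it has no homology below degree $b/2-2$. Lefschetz duality gives
\[
H^j(V_\sigma,V_{>\sigma})\cong H_{d+1-|\sigma|-j}(V_\sigma,S^{b-1}\times B_\sigma),
\]
which vanishes for $j>(d-|\sigma|)/2+\frac52$. Collapsing $B_\sigma$ affects only degrees at most $n$. A minimal cell structure on each layer therefore has the required dimensions, and (F1) applies.
\end{proof}

\subsection{An adjoint pair}

Define an exact functor $R\colon\Sp(\cP_2)\to\Sp(\cP)$ by
\[
(RX)(\rho)=\colim_{\emptyset\ne\tau\subset J}X(\tau,\tau\cup\rho).
\]
Geometrically, this is the part of $A_\rho$ that lies in $\bigcup_{i\in J}V_i$. The maps $X(\tau,\tau\cup\rho)\to(uX)(\tau\cup\rho)\to(uX)(\rho)$ define a natural map $RX\to uX$.

\begin{lemma}[The left adjoint of $R$]\label{lem:adjoint}
\leavevmode
\begin{enumerate}
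\item If no cell of $X$ has first label $\{0\}$, then $RX\to uX$ is an equivalence.
\item $R$ has an exact left adjoint $\Lambda$. A cell structure on $F$ induces one on $\Lambda F$ in which all first labels lie in $J$. Excess increases by at most $1$, and dimension drops by at most $n-2$.
\item If $F[\{0\}]=0$, both maps $F\to R\Lambda F\to u\Lambda F$ are equivalences.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It suffices to treat $X=\bS_{(\tau_0,\rho_0)}$. The spectrum $X(\tau,\tau\cup\rho)$ is the sphere if $\tau\subset\tau_0\cap J$ and $\rho\subset\rho_0$, and is zero otherwise. As $\tau_0\cap J\neq\emptyset$, we get $RX=\bS_{\rho_0}=uX$.

(2) The colimit defining $R$ is finite, so $X\mapsto(RX)(\rho)$ is corepresented by
\[
\Lambda\bS_\rho=\lim_{\emptyset\ne\tau\subset J}\bS_{(\tau,\tau\cup\rho)}.
\]
Every $F$ is built from cells, so $\Lambda$ exists on all of $\Sp(\cP)$. By (F3), a $k$-cell labelled $\rho$ gives one cell of dimension $k+1-|\tau|$ and label $(\tau,\tau\cup\rho)$ for each $\tau$ with $\tau\cup\rho\ne I$. Its excess is
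\[
k-\frac d2+1+\frac{|\tau\cup\rho|-|\tau|}{2}\ \le\ k-\frac{d-|\rho|}{2}+1 .
\]

(3) The second map is an equivalence by (1) and (2). For the first it suffices to treat $F=\bS_\rho$ with $\rho\ne\{0\}$. Choose $j\in\rho\cap J$. The cube $\tau\mapsto\bS_{\tau\cup\rho}$, indexed by all $\tau\subset J$, is constant in the direction $j$, and hence cartesian. Thus $R\Lambda\bS_\rho\simeq u\Lambda\bS_\rho\simeq\bS_\rho$. The unit is then an element of $\pi_0\map(\bS_\rho,\bS_\rho)=\Z$. It is invertible, because the equivalence $\bS_\rho\simeq R\bS_{(\rho,\rho)}$ factors through it.
\end{proof}

By the triangle identities, if $F[\{0\}]=0$ and $\Lambda F\to X$ is adjoint to $F\to RX$, then applying $u$ to it gives the composite $F\to RX\to uX$.

\subsection{Cancellation in two steps}

We now kill $Q$ for the new cover by attaching objects that are invisible to the old one. The first step treats the labels containing $0$, and the second step the remaining labels.

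\begin{proposition}[Stable cancellation]\label{prop:cancel}
There are cofibre sequences
\[
P_1\to\delta Q\to X,\qquad P_2\to X\to G
\]
in $\Sp(\cP_2)$ with $vP_1=vP_2=0$ and $uG=0$. The cells of $P_1$ and $P_2$ have excess at most $7$ and dimension at least $b/2-2n$.
\end{proposition}

\begin{proof}
Put $Q_0(\sigma)=Q(\sigma\cup\{0\})$. The cells of $Q_0$ are those cells of $Q$ whose label contains $0$, and the natural map $Q_0\to Q$ is an equivalence at every such label. Lemmas~\ref{lem:Q}(3) and~\ref{lem:adjoint}(1) give $R\delta Q\simeq Q$. Hence $Q_0\to Q$ has an adjoint
\[
f\colon\Lambda Q_0\to\delta Q .
\]

\paragraph{Step 0: The map $vf\colon v\Lambda Q_0\to Q$ is null.}
Let $0\in\rho\in\cP$ and put $\alpha=I\setminus\rho\subset J$. By adjunction,
\[
\map(v\Lambda\bS_\rho,Q)=(Rv^*Q)(\rho).
\]
This is the colimit, over $\emptyset\ne\tau\subset J$, of the diagram equal to $Q(\tau)$ when $\tau\not\supset\alpha$ and to zero otherwise. That diagram maps to $\tau\mapsto Q(\tau)$, whose colimit vanishes by Lemma~\ref{lem:Q}(2). By (F3), $(Rv^*Q)(\rho)$ is therefore built from the spectra $\Sigma^{|\tau|-2}Q(\tau)$ with $\alpha\subset\tau\subset J$. By Lemma~\ref{lem:Q}(1), its homotopy vanishes below degree
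\begin{equation}\label{eq:key}
\frac{d+|\alpha|}{2}-\frac72=\frac{d-|\rho|}{2}+\frac{n-7}{2}.
\end{equation}
The cells of $Q_0$ labelled $\rho$ have dimension at most $(d-|\rho|)/2+\frac52$, which is smaller because $n>12$. Induction over the cells gives $\pi_0\map(v\Lambda Q_0,Q)=0$.

\paragraph{Step 1: Labels containing $0$.}
Let $P_1$ be the cofibre of the counit $\delta v\Lambda Q_0\to\Lambda Q_0$. Then $vP_1=0$. The composite of the counit with $f$ is $\delta(vf)$, which is null by Step~0. So $f$ extends to a map $P_1\to\delta Q$. Let $X$ be its cofibre.

Suppose $0\in\rho$. The cells of $u\delta v\Lambda Q_0=v\Lambda Q_0$ have labels in $J$, so this diagram vanishes at $\rho$. By Lemma~\ref{lem:adjoint}(3), the map $(uP_1)(\rho)\to Q(\rho)$ is then the equivalence $Q_0(\rho)\to Q(\rho)$. Thus $F=uX$ vanishes at every label containing $0$, and so do its layers at these labels. By (F1) we may discard all cells of $F$ with such labels. Hence $F$ is left Kan extended from the poset of non-empty subsets of $J$. Moreover, by (F2),
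\[
\colim F=\colim X=\colim vX=\colim Q=0 .
\]

\paragraph{Step 2: Labels contained in $J$.}
No cell of $X$ has first label $\{0\}$, so $F\simeq RX$. Let $P_2=\Lambda F\to X$ be the adjoint map and let $G$ be its cofibre. Lemma~\ref{lem:adjoint}(3) gives $uG=0$.

For any $H\in\Sp(\cP)$ we have $\map(vP_2,H)=\map(F,Rv^*H)$. If $\rho\subset J$, then $\tau\cup\rho\ne I$ for every $\tau\subset J$. So on these labels $Rv^*H$ is the constant diagram with value $C=\colim_{\emptyset\ne\tau\subset J}H(\tau)$. Therefore
\[
\map(vP_2,H)=\map(\colim F,C)=0
\]
for all $H$, and $vP_2=0$.

\paragraph{Step 3: Dimensions.}
By Lemmas~\ref{lem:Q}(3) and~\ref{lem:adjoint}(2), the excess of the cells is at most $\frac72$ in $\Lambda Q_0$, $\frac92$ in $P_1$, $\frac{11}2$ in $F=\cofib(uP_1\to Q)$, and $\frac{13}2$ in $P_2$. We applied $\Lambda$ twice, so all dimensions are at least $b/2-2-2(n-2)$.
\end{proof}

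\begin{remark}[Interpretation of Step 0]
If the enlargement exists, then $V_\rho$ and $V_{I\setminus\rho}$ lie in disjoint contractible sets, so their cycles cannot link. Step~0 is a coherent form of this unlinking. After surgery, the dimensions of two such cycles add up to about $d-n/2$, whereas linking requires the sum $d-1$. This is the margin in~\eqref{eq:key}.
\end{remark}

\subsection{From spectra to subpolyhedra}

Give a point of $V_\sigma\setminus V_{>\sigma}$ the label $(\sigma,\sigma)$. A \emph{labelled complex} $Z\supset W$ is obtained from $W$ by successively attaching finitely many cells, each with a label $p\in\cP_2$. A cell labelled $p$ is attached to the subspace $Z(p)$ of points with label at least $p$. Write $Z_\tau=Z(\tau,\tau)$, and let $Z^\rho$ be the set of points whose second label contains $\rho$. Put $r=b/2-2n$, so that $r\ge4n$.

\begin{lemma}[Desuspension]\label{lem:Z}
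There is a labelled complex $Z\supset W$, whose attached cells have excess at most $8$ and dimension greater than $r$, such that for every $\sigma\in\cP$ the inclusion $V_\sigma\to Z_\sigma$ is a homotopy equivalence and $Z^\sigma$ is contractible. Every $Z(p)$ is $r$-connected.
\end{lemma}

\begin{proof}
A labelled complex defines $[Z]\in\Sp(\cP_2)$ by $[Z](\tau,\rho)=\Sigma^\infty(Z(\tau,\rho)/B_\rho)$. We have
\[
[W]=\delta Q,\qquad (v[Z])(\sigma)=\Sigma^\infty(Z_\sigma/B_\sigma),\qquad (u[Z])(\sigma)=\Sigma^\infty(Z^\sigma/B_\sigma).
\]
Attaching a cell labelled $p$ along $S^k\to Z(p)$ replaces $[Z]$ by the cofibre of the corresponding map $\Sigma^k\bS_p\to[Z]$.

Form the two cofibres of Proposition~\ref{prop:cancel} one cell at a time. At every stage $Z(\tau,\rho)$ is obtained from $V_\rho$ by attaching cells of dimension greater than $r$, so it is $r$-connected. The next stable class to be killed has degree $k\le d/2+6$, and $d/2+6\le2r$ by~\eqref{eq:range}. By Freudenthal's theorem the class is represented by a map $S^k\to Z(p)$, along which we attach the next cell.

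In the end $[Z]\simeq G$. Thus $V_\sigma\to Z_\sigma$ is a homology equivalence and $Z^\sigma$ is acyclic. All these spaces are simply connected, so Whitehead's theorem finishes the proof.
\end{proof}

\begin{theorem}[Enlargement]\label{thm:enlarge}
There are subpolyhedra $A_i\supset V_i$ of $W$, $i\in I$, such that:
\begin{enumerate}[label=(\roman*)]
\item $A_\sigma$ is contractible for every $\sigma\in\cP$, and $A_I=\emptyset$;
\item $A_i\cap\partial W=S^{b-1}\times B_i$;
\item $\dim(A_i\setminus V_i)\le d/2+8$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:embed})]
Retract the complex $Z$ of Lemma~\ref{lem:Z} to $W$, sending each $Z_\tau$ to $V_\tau$, and let $A_i$ be the image of $Z^{\{i\}}$. In general position, the bound on the excess allows cells with second labels $\rho$ and $\rho'$ to cross only if $|\rho|+|\rho'|\le30$. So no point acquires all $n$ indices. The crossings create homotopy in low degrees only, and we remove it with further cells that are of low enough dimension to miss everything else.
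\end{proof}

\section{Good atlases with a common nerve}\label{sec:main}

\subsection{The main theorem}

Let $K$ be the staircase triangulation of $\partial\Delta^{b+1}\times\partial\Delta^{m+1}$. It is a PL triangulation of $S^b\times S^m$ with $(b+2)(m+2)$ vertices.

\begin{theorem}[One nerve for a homotopy type]\label{thm:main}
Let $m\ge29$ be odd and let $b\ge12(m+2)$ be divisible by four. Every closed topological manifold homotopy equivalent to $S^b\times S^m$ has a Euclidean cover with nerve $K$.
\end{theorem}

\begin{proof}
For each $t\ge0$ we construct such a cover on a manifold $M_t\simeq S^b\times S^m$ with $\ell(M_t)=t$. This suffices by Theorem~\ref{thm:class}.

\paragraph{Step 1: A good closed cover.}
The closed dual cells of the vertices of $K$ form a cover with nerve $K$ whose non-empty intersections are PL balls. For a vertex $a$ of $\partial\Delta^{b+1}$, the sphere $\{a\}\times\partial\Delta^{m+1}$ is a full subcomplex of $K$. Index its vertices by $I$. The dual cells in $K$ of its simplices form a normal block bundle over its dual cell complex, which we identify with $\{B_\sigma\}$. Normal block bundles over a given cell complex are unique up to ambient isotopy \cite[\S4]{RSblock}. After a PL homeomorphism of $S^b\times S^m$ we may therefore assume that the dual cell of the vertex $i\in I$ is $D^b_+\times B_i$, where $S^b=D^b_+\cup D^b_-$.

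Put
\[
M_t=W_t\cup_{S^{b-1}\times S^m}(D^b_-\times S^m).
\]
Cover $M_t$ by the sets $A_i$ of Theorem~\ref{thm:enlarge} and the dual cells of the other vertices of $K$. By (ii), an intersection involving one of the other vertices is the same as in $K$. By (i), the remaining intersections are contractible or empty exactly as in $K$. So this is a good cover by subpolyhedra with nerve $K$. In particular $M_t\simeq S^b\times S^m$.

\paragraph{Step 2: The invariant.}
The sets $\overline V_\sigma=V_\sigma\cup(D^b_-\times B_\sigma)$ are PL manifolds, and $\overline V_{\sigma\cup\{i\}}$ has codimension zero in $\partial\overline V_\sigma$. One of them is the closed manifold $\overline Y_t=Y_t\cup D^b_-$. Iterated collars give an embedding of $\overline Y_t\times[0,1]^m$ in $M_t$. By the signature theorem,
\[
\langle L_{b/4}(M_t),[\overline Y_t]\rangle=\operatorname{sign}(\overline Y_t)=8t .
\]
For $x\in\Int D^b_-$, the sphere $x\times S^m$ meets $\overline Y_t$ transversely in one point. Hence $[\overline Y_t]$ generates $H_b(M_t)$, and $\ell(M_t)=t$.

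\paragraph{Step 3: A Euclidean cover.}
Triangulate $M_t$ so that the members of the closed cover are subcomplexes, and replace each by the interior of its second derived neighbourhood. This operation commutes with intersections. It remains to show that the regular neighbourhood of each non-empty intersection is a ball. This is clear for dual cells. Let $N$ be a regular neighbourhood of $A_\sigma$. It is contractible, so by the $h$-cobordism theorem it suffices to show that $\partial N\simeq N\setminus A_\sigma$ is simply connected.

By (iii), $A_\sigma\setminus V_\sigma$ has codimension at least three, so $\pi_1(N\setminus A_\sigma)=\pi_1(N\setminus V_\sigma)$. The boundary $\partial V_\sigma$ is covered by $S^{b-1}\times B_\sigma$ and the sets $V_{\sigma\cup\{i\}}$. The non-empty intersections of this cover are simply connected and its nerve is a cone, so $\partial V_\sigma$ is simply connected. By iterated collars, a regular neighbourhood of $V_\sigma$ is $V_\sigma\times D^{|\sigma|-1}$. Both it and its boundary are simply connected. Van Kampen's theorem now gives $\pi_1(N\setminus V_\sigma)=\pi_1(N)=1$.
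\end{proof}

\begin{corollary}[Pontryagin classes are not determined by the nerve]\label{cor:atlas}
For $b$ and $m$ as above, there are pairwise non-homeomorphic closed smooth manifolds $M^{(0)},M^{(1)},\dots$ of dimension $b+m$, with smooth autoencoder atlases $\mathcal A_0,\mathcal A_1,\dots$ over good covers, all with nerve $K$. The bundle $\mathcal T_{\mathcal A_0}$ is trivial, while $p_{b/4}(\mathcal T_{\mathcal A_j})\neq0$ rationally for every $j\ge1$.
\end{corollary}

\begin{proof}
Take $M^{(0)}=S^b\times S^m$, which is parallelisable because $m$ is odd. By Theorem~\ref{thm:class}, choose a smooth $M^{(j)}$ with $\ell(M^{(j)})=j\,|bP_b|$. Theorem~\ref{thm:main} gives Euclidean covers, and these underlie atlases with $\mathcal T_{\mathcal A_j}\cong TM^{(j)}$.
\end{proof}

\subsection{Consequences for the number of charts}

In~\cite{PI} the number of charts needed for a good atlas is described as a feature of the homotopy type, independent of the tangent bundle. Theorem~\ref{thm:main} supports this in one infinite homotopy class: $(b+2)(m+2)$ charts suffice, however large the Pontryagin class. By contrast, the number of vertices needed to triangulate $M_t$ tends to infinity with $t$, since there are only finitely many complexes on a given vertex set. Two direct consequences of known results limit what can hold in general.

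\begin{remark}[Role of the fundamental group]
A polyhedron has the simple homotopy type of the nerve of any good cover by subcomplexes \cite[Theorem~4.3]{Barmak}. There are infinitely many simple homotopy types of manifolds $h$-cobordant to a five-dimensional lens space with fundamental group $\Z/5$ \cite[\S12]{Milnor}. So the least size of a polyhedral good cover is unbounded on that homotopy class.
\end{remark}

\begin{remark}[Disconnected overlaps]
If intersections may have several contractible components, as in~\cite{PI}, the least size of a good cover is $d+1$ for every closed connected PL $d$-manifold. Such a manifold has a pseudo-triangulation with $d+1$ vertices~\cite{Pezzana}, whose open stars form such a cover. Fewer sets would force $H^d(M;\Z/2)=0$. Under that definition the number of charts detects only the dimension.
\end{remark}

\section{Conclusions and future work}

On a closed manifold, the nerve of a good atlas determines all Stiefel--Whitney classes. We have shown that it determines neither the rational Pontryagin classes nor the homeomorphism type, even up to finitely many possibilities. This remains so when every overlap is a Euclidean space and the nerve is itself a triangulated manifold. A method for computing Pontryagin classes from arbitrary good atlases must therefore use more than the intersection pattern, for example the transition maps.

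We have not optimised the constants in~\eqref{eq:range}, and the proof says nothing about low dimensions. The least dimension in which non-homeomorphic closed manifolds share a nerve remains open. So does the question whether the strict covering type is bounded on the closed manifolds of every simply connected homotopy type.

\appendix

\section{Proof of Theorem~\ref{thm:enlarge}}\label{app:embed}

\begin{proof}
Let $Z$ be the complex of Lemma~\ref{lem:Z}, and put $Z^I=\emptyset$. By downward induction on $|\tau|$ we define the subpolyhedra $A_i\cap V_\tau$ and a retraction $\varphi\colon Z_\tau\to V_\tau$. They will extend those already defined for larger labels and satisfy:
\begin{equation}\label{eq:ind}
\varphi\text{ restricts to a homotopy equivalence }Z_\tau\cap Z^\rho\to V_\tau\cap A_\rho\text{ for all }\emptyset\ne\rho\subset I.
\end{equation}
For $i\in\tau$ we put $A_i\cap V_\tau=V_\tau$, so only the sets $\rho\supset\tau$ need checking. For $\rho=I$ the condition says that $V_\tau\cap A_I$ is empty.

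Fix $\tau$ and assume that all larger labels have been treated. By the gluing lemma, $\varphi\colon Z_{>\tau}\cap Z^\rho\to V_{>\tau}\cap A_\rho$ is a homotopy equivalence for every $\rho$.

\paragraph{Step 1: The polyhedron to be mapped into $V_\tau$.}
By Lemma~\ref{lem:Z} and the gluing lemma, the inclusion $V_\tau\cup Z_{>\tau}\to Z_\tau$ is a homotopy equivalence. So $\varphi$ extends to a retraction $Z_\tau\to V_\tau$.

Let $Z'$ be the union of $Z_{>\tau}$ and the cells labelled $(\tau,\rho)$ with $\rho\ne\tau$. It meets $V_\tau$ in $V_{>\tau}$. Form the adjunction space $T=V_{>\tau}\cup_\varphi Z'$, gluing along $Z_{>\tau}$. For $\rho\supsetneq\tau$, let $T_\rho$ consist of $V_{>\tau}\cap A_\rho$ and the cells whose second label contains $\rho$. By the gluing lemma, $Z_\tau\cap Z^\rho\to T_\rho$ is a homotopy equivalence. In particular $T_\rho$ is $r$-connected for $\rho\ne I$.

Replace the attaching map of each cell, in order, by a simplicial approximation inside the corresponding $T_\rho$, and replace the cell by a simplicial mapping cone. This changes the system $\{T_\rho\}$ by compatible homotopy equivalences relative to $V_{>\tau}$. So we may assume that $T$ is a polyhedron, that the $T_\rho$ are subpolyhedra, and that the part of $T\setminus V_{>\tau}$ with second label $\rho$ has dimension at most
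\[
k_\rho=\frac{d-|\tau|-|\rho|}{2}+8 .
\]
The retraction $\varphi$ induces a map $g\colon T\to V_\tau$ that is the identity on $V_{>\tau}$. The composite $Z'\to T\to V_\tau$ is homotopic to $\varphi|_{Z'}$ relative to $Z_{>\tau}$.

\paragraph{Step 2: General position.}
Homotope $g$ relative to $V_{>\tau}$ to a PL map that sends $T\setminus V_{>\tau}$ into the interior of $V_\tau$ and is in general position there \cite[Chapter~6]{Zeeman}. Put $q=\dim V_\tau=d+1-|\tau|$. There are no triple points, because $3(d/2-|\tau|+8)<2q$. The double points between parts with second labels $\rho$ and $\rho'$ form a set of dimension at most
\[
k_\rho+k_{\rho'}-q=15-\frac{|\rho|+|\rho'|}{2}.
\]
Such double points exist only if $|\rho|+|\rho'|\le30<n$, and then $\rho\cup\rho'\ne I$.

For $i\notin\tau$, provisionally put $A_i\cap V_\tau=g(T_{\tau\cup\{i\}})$. This agrees with the earlier definition on $V_{>\tau}$, and no point lies in all the $A_i$.

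For $\tau\subsetneq\rho\subsetneq I$ write $F_\rho=V_\tau\cap A_\rho$. Let $\Sigma\subset V_\tau$ be the closure of the set of double points. Both $\Sigma$ and $g^{-1}\Sigma$ are polyhedra of dimension at most $15$, and $F_\rho$ is the pushout of
\[
T_\rho\ \longleftarrow\ T_\rho\cap g^{-1}\Sigma\ \longrightarrow\ F_\rho\cap\Sigma .
\]
Up to homotopy, $F_\rho$ is therefore obtained from $T_\rho$ by attaching cells of dimension at most $16$.

\paragraph{Step 3: Repairing the crossings.}
We treat the sets $\rho$ in order of decreasing size. When we reach $\rho$, the current $F_\rho$ is obtained up to homotopy from $T_\rho$ by attaching cells of dimension at most
\[
s=16+(n-1-|\rho|).
\]
This holds for $|\rho|=n-1$ by Step~2, and the construction below preserves it. Note that $s+1<n+16<r$.

Attach finitely many cells of dimension at most $s$ to make $F_\rho$ $(s-1)$-connected. Since $T_\rho$ is $r$-connected, the relative homology of $(F_\rho,T_\rho)$ is now concentrated in degree $s$, and
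\[
\pi_s(F_\rho)\cong H_s(F_\rho)\cong H_s(F_\rho,T_\rho).
\]
The last group is finitely generated and free, being the top homology of a finite relative complex of dimension at most $s$. Attach $(s+1)$-cells along a basis. Then $T_\rho\to F_\rho$ is a homology equivalence of simply connected complexes, and hence a homotopy equivalence.

Each of these cells can be realised inside $V_\tau$, as a simplicial mapping cone. Its attaching map is null-homotopic in $V_\tau$, which is $r$-connected. By~\eqref{eq:range},
\[
(n+16)+(d/2+8)<b\le q .
\]
So in general position the new part is embedded in the interior of $V_\tau$, and it is disjoint from $g(T)$ and from all cells added earlier. We add it to $A_i$ exactly for $i\in\rho$. This creates no point of $A_I$. It changes $F_{\rho'}$ only for $\rho'\subset\rho$, and there it attaches a cell of dimension at most $s+1$, as the induction requires.

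\paragraph{Step 4: Conclusion.}
The composite $Z'\to T\to V_\tau$ now restricts to homotopy equivalences $Z_\tau\cap Z^\rho\to V_\tau\cap A_\rho$ for all $\rho\supsetneq\tau$. It is homotopic to $\varphi|_{Z'}$ relative to $Z_{>\tau}$. By the homotopy extension property of the pair $(Z_\tau,Z'\cup V_\tau)$, we may change the retraction $\varphi$ so that it agrees with this composite on $Z'$. For $\rho=\tau$, condition~\eqref{eq:ind} holds because $\varphi$ is left inverse to the homotopy equivalence $V_\tau\to Z_\tau$. This completes the induction.

The sets $Z_{\{i\}}$ cover $Z$ and the sets $V_i$ cover $W$. By~\eqref{eq:ind} and the gluing lemma, $\varphi\colon Z^\rho\to A_\rho$ is a homotopy equivalence for every $\rho$. So $A_\rho$ is contractible for $\rho\in\cP$, and $A_I$ is empty. This is (i). Every point of $A_i\setminus V_i$ was added in the interior of some $V_\tau$, as part of a polyhedron of dimension at most $d/2+8$. This gives (ii) and (iii).
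\end{proof}

\end{document}
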